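\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Data-driven Safety Controllers: A Proof by One Substitution]
{Data-driven Safety Controllers for Uncertain Linear Systems:
A Proof by One Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we give a short proof of a theorem of Zhong, Zamani, and
Caccamo. The theorem turns linear matrix inequalities (LMIs), built from one
noisy trajectory of an unknown linear system, into a robustly invariant
ellipsoid and a controller that respect polyhedral state and input
constraints. First, we evaluate the data-dependent LMI at a single vector,
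read off the contraction of the closed loop, and obtain invariance from the
triangle inequality. No Schur complement, matrix S-lemma, or model-based
synthesis result is invoked. The proof covers every contraction factor
$\kappa\in(0,1)$ with every disturbance bound $\gamma\geq0$, as well as
$\kappa=1$ with $\gamma=0$. Then, we show that the only other case admitted by
the original statement, $\kappa=1$ with $\gamma>0$, is false. A scalar example
illustrates both results.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
A safety controller has to keep a system inside a prescribed region whatever
the disturbance does. When no model is available, the guarantee has to come
from measurements, and these are themselves corrupted by the disturbance.
Direct data-driven methods meet this requirement by solving a convex program
whose coefficients are the measurements. The program is only as trustworthy as
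the argument that links it to the true closed loop, so it is useful to have an
argument that can be checked in full by hand.

For linear systems, data-based linear matrix inequalities (LMIs) for
stabilization were developed in~\cite{DePersis}. A matrix S-lemma was used
in~\cite{Waarde} to handle noise with a quadratic bound, and instantaneous
bounds were treated in~\cite{Tradeoffs} with one multiplier per sample. Robust
invariance was studied in~\cite{Invariance} for a given polyhedron, and more
recently in~\cite{Wang,Ning} for sets that are computed from the data. Our
subject is the main theorem of Zhong, Zamani, and
Caccamo~\cite[Theorem 3.9]{Zhong}, which provides an ellipsoidal
$\gamma$-robust safety invariant ($\gamma$-RSI) set together with a controller,
under state and input constraints.

The proof in~\cite{Zhong} reduces the data-driven program to a model-based one
by Schur complements and a matrix S-procedure from~\cite{Tradeoffs}. The
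model-based program is justified by two further
theorems~\cite[Theorems 3.4 and 3.6]{Zhong}. These draw on the S-procedure,
more Schur complements, the distance between two ellipsoids, and a containment
lemma from~\cite{Seto}. The shortest alternative known to us is assembled from
later work on closely related LMIs. One eliminates the last block of the LMI by
a Schur complement and derives a Lyapunov inequality for the \emph{transposed}
closed loop, as in~\cite[proof of Theorem 2]{Measurement}
and~\cite[Proposition 1]{Wang}. One then converts this into a norm bound for
the closed loop itself and applies the triangle inequality, as
in~\cite[Eq.~(38) and Theorem 2]{Wang}.

In this paper, we keep the last block and insert the current state into it.
At the resulting vector, the quadratic form of the LMI gives the contraction of
the closed loop at once. The elimination, the transposed inequality, and the
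conversion are all unnecessary, and only the triangle inequality remains. We
prove the theorem in this way whenever the contraction factor
$\kappa\in(0,1]$ and the disturbance bound $\gamma\geq0$ satisfy $\kappa<1$ or
$\gamma=0$. The statement in~\cite{Zhong} also admits $\kappa=1$ with
$\gamma>0$. We do not prove that case, because it is false, and we give a
counterexample. The positive result is due to~\cite{Zhong}; our contributions
are the substitution that proves it and the correction of this endpoint.

Section~\ref{sec2} fixes the notation, the system, and the problem.
Section~\ref{sec3} states the results and compares the proof with earlier ones.
Section~\ref{sec4} works through a scalar example, and Section~\ref{sec5}
concludes. The proofs are collected in the Appendix and rely on no cited result.

\section{Preliminaries and Problem Formulation}\label{sec2}
\subsection{Notations}
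The symbols $\mathbf I$ and $\mathbf 0$ stand for identity and zero matrices of
suitable sizes, and $[v_1;\ldots;v_k]$ is the column obtained by stacking
$v_1,\ldots,v_k$. For symmetric matrices, $\succ$ and $\succeq$ refer to
positive definiteness and semidefiniteness. We write $\|x\|$ for the Euclidean
norm. Every $P\succ0$ defines a norm $\|x\|_P:=\sqrt{x^\top Px}$.

\subsection{System}
The plant is
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Bu(k)+d(k),\qquad k=0,1,\ldots,
\end{equation}
where $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$ are unknown.
States belong to a set $X\subseteq\mathbb R^n$, while inputs and disturbances
belong to
\[
U:=\{u\in\mathbb R^m\mid b_ju\leq1,\ j=1,\ldots,\mathsf j\},\qquad
\Delta(\gamma):=\{d\in\mathbb R^n\mid \|d\|^2\leq\gamma\},
\]
respectively. The row vectors $b_j$ and the bound $\gamma\geq0$ are known. The
data are the states $x(0),\ldots,x(N)$ and inputs $u(0),\ldots,u(N-1)$ of one
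offline experiment on~\eqref{eq:sys}. The disturbances
$d(0),\ldots,d(N-1)\in\Delta(\gamma)$ of that experiment are not measured.

\subsection{Problem Formulation}
Known row vectors $a_i$ describe a safety set, which may be unbounded:
\[
S:=\{x\in\mathbb R^n\mid a_ix\leq1,\ i=1,\ldots,\mathsf i\}\subseteq X.
\]
\begin{problem}\label{prob}
From the data alone, find a subset of $S$ and a feedback $u=Kx$ such that
every closed-loop trajectory starting in this subset stays in it and uses only
inputs from $U$, for all disturbances in $\Delta(\gamma)$.
\end{problem}

\section{Main Results}\label{sec3}
\subsection{$\gamma$-Robust Safety Invariant Set}
We recall the notion from~\cite[Definition 3.1]{Zhong}, with the input
constraint written out.
\begin{definition}\label{def:RSI}
Let $P\succ0$ and $K\in\mathbb R^{m\times n}$. The ellipsoid
$\mathcal S:=\{x\in\mathbb R^n\mid\|x\|_P\leq1\}$ is a \emph{$\gamma$-RSI set}
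with controller $u=Kx$ if, for all $x\in\mathcal S$ and $d\in\Delta(\gamma)$,
\[
x\in S,\qquad Kx\in U,\qquad (A+BK)x+d\in\mathcal S.
\]
\end{definition}
By induction on time, such a set and its controller solve Problem~\ref{prob}.

\subsection{Direct Data-driven Computation of $\gamma$-RSI Sets}
The next program is that of~\cite[Definition 3.8]{Zhong}. Our $M$ and $Z$ are
called $N_1$ and $\bar Z$ there.
\begin{definition}\label{def:OP}
Given $\kappa\in(0,1]$ and $\gamma\geq0$, put $c:=\gamma/(1-\sqrt\kappa)^2$ if
$\kappa<1$, and $c:=0$ if $\kappa=1$. The problem $OP_d$ is to minimize
$-\log\det Q$ over $n\times n$ matrices $Q\succ0$, matrices
$Z\in\mathbb R^{m\times n}$, and scalars $\epsilon_1,\ldots,\epsilon_N>0$,
subject to
\begin{align}
&Q\succeq c\mathbf I,\label{c1}\\
&M-\sum_{p=1}^N\epsilon_pN_p
\begin{bmatrix}\gamma\mathbf I&\mathbf 0\\ \mathbf 0&-1\end{bmatrix}
N_p^\top\succeq0,\label{c2}\\
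&a_iQa_i^\top\leq1,\quad i=1,\ldots,\mathsf i,\label{c3}\\
&\begin{bmatrix}1&b_jZ\\ Z^\top b_j^\top&Q\end{bmatrix}\succeq0,
\quad j=1,\ldots,\mathsf j,\label{c4}
\end{align}
where
\[
M:=\begin{bmatrix}
\kappa Q&\mathbf 0&\mathbf 0&\mathbf 0\\
\mathbf 0&-Q&-Z^\top&\mathbf 0\\
\mathbf 0&-Z&\mathbf 0&Z\\
\mathbf 0&\mathbf 0&Z^\top&Q
\end{bmatrix},\qquad
N_p:=\begin{bmatrix}
\mathbf I&x(p)\\
\mathbf 0&-x(p-1)\\
\mathbf 0&-u(p-1)\\
\mathbf 0&\mathbf 0
\end{bmatrix}.
\]
\end{definition}

We can now state the result of~\cite[Theorem 3.9]{Zhong}, on the range of
parameters where it is valid.
\begin{theorem}\label{thm:main}
Let $\kappa\in(0,1]$ and $\gamma\geq0$, and suppose that $\kappa<1$ or
$\gamma=0$. For every feasible point of $OP_d$, the ellipsoid
$\mathcal S:=\{x\in\mathbb R^n\mid x^\top Q^{-1}x\leq1\}$ is a $\gamma$-RSI set
with controller $u=ZQ^{-1}x$.
\end{theorem}

The proof is given in the Appendix. Since $\mathcal S\subseteq S\subseteq X$,
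this is the same set as in~\cite{Zhong}, where it is defined as a subset of $X$.
As there, neither controllability nor a rank condition on the data is assumed.

The idea is to use the zero block row of $N_p$. Put $P:=Q^{-1}$, and let
$y:=Ax+BZPx$ be the undisturbed successor of a state $x$. We
evaluate~\eqref{c2} at
\[
\xi:=[\,v;\ A^\top v;\ B^\top v;\ A^\top v-Px\,],\qquad v:=\kappa^{-1}Py.
\]
The first three blocks make each data term nonnegative. The data terms do not
involve the fourth block, so we are free to choose it. Our choice cancels the
terms that are quadratic in $A^\top v$ and leaves
$\xi^\top M\xi=\|x\|_P^2-\kappa^{-1}\|y\|_P^2$. Thus the LMI says directly that
the closed loop contracts.

\begin{remark}
With $F:=A+BZP$, the earlier route to contraction is
\[
\eqref{c2}\ \Longrightarrow\ \text{a three-block inequality}
\ \Longrightarrow\ FQF^\top\preceq\kappa Q
\ \Longrightarrow\ F^\top PF\preceq\kappa P.
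\]
The single evaluation above replaces these three implications. Its ingredients
have precedents. The pattern $[v;A^\top v;B^\top v]$ is the one used
in~\cite{Waarde}. Discarding the data terms by their sign is the elementary
direction of the S-procedure, as in~\cite{Tradeoffs}. The choice of $v$
minimizes a quadratic function, which is the classical device behind Schur
complements~\cite[Section A.5.5]{Boyd}. Absorbing the disturbance by the
triangle inequality is standard, see, e.g.,~\cite[Theorem 2]{Wang}. What we
have not seen elsewhere is the fourth block of $\xi$.
\end{remark}

It remains to consider $\kappa=1$ with $\gamma>0$. Here $c=0$, so no constraint
reserves room for the disturbance. The proof of~\cite[Theorem 3.6]{Zhong}
observes that $\kappa=1$ requires $\gamma=0$, but this requirement is missing
from $OP_d$ and from the statement of~\cite[Theorem 3.9]{Zhong}. The next
result shows that it cannot be omitted.
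\begin{proposition}\label{prop:end}
Let $\kappa=1$ and $\gamma>0$. If $OP_d$ is feasible, then it has a feasible
point whose ellipsoid is not a $\gamma$-RSI set with any linear controller.
\end{proposition}
The proof is in the Appendix. Requiring the point to be optimal does not help,
as the following section shows.

\section{Case Studies}\label{sec4}
Take $n=m=1$, $A=B=1$, $\gamma=1$, $X=\mathbb R$, $U=[-4,4]$, and $S=[-s,s]$
with $s>0$. An experiment of length $N=2$ with $d(0)=d(1)=0$ gives
\[
x(0)=4,\quad u(0)=-4,\quad x(1)=0,\quad u(1)=4,\quad x(2)=4.
\]
For $q>0$, choose $Q=q$, $Z=-q$, and $\epsilon_1=\epsilon_2=q/16$. The
quadratic form of the matrix in~\eqref{c2} at $[\xi_1;\xi_2;\xi_3;\xi_4]$ is
\[
q\Big(\big(\kappa-\tfrac18\big)\xi_1^2+(\xi_1-\xi_3)^2+(\xi_3-\xi_4)^2\Big),
\]
so~\eqref{c2} holds for $\kappa\geq1/8$. Constraints~\eqref{c1}, \eqref{c3},
and~\eqref{c4} become $q\geq c$, $q\leq s^2$, and $q\leq16$. By~\eqref{c3}, a
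feasible point with $Q=s^2$ is optimal.

First, let $s=2$ and $\kappa=1/4$. Then $c=4$, and $q=4$ is feasible.
Theorem~\ref{thm:main} certifies the set $[-2,2]$ with the controller $u=-x$.
Indeed, the closed loop is $x(k+1)=d(k)$.

Next, let $s=1/2$ and $\kappa=1$. Then $c=0$, and $q=1/4$ is feasible and
optimal. However, under any linear controller, the disturbance $d=1$ moves the
state $x=0$ to $1\notin S$. Hence $OP_d$ has an optimal solution although no
$\gamma$-RSI set exists. This is a counterexample
to~\cite[Theorem 3.9]{Zhong} as printed.

\section{Conclusions}\label{sec5}
We proved the data-driven $\gamma$-RSI theorem of~\cite{Zhong}, for $\kappa<1$
or $\gamma=0$, by evaluating its main LMI at one vector and applying the
triangle inequality. We also showed that the statement fails for $\kappa=1$
with $\gamma>0$. Writing constraint~\eqref{c1} as
$(1-\sqrt\kappa)^2Q\succeq\gamma\mathbf I$ makes that case infeasible and
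leaves all other cases unchanged.

\begin{thebibliography}{10}
\bibitem{DePersis}
C.~De Persis, P.~Tesi, Formulas for data-driven control: Stabilization,
optimality, and robustness, IEEE Transactions on Automatic Control 65 (3)
(2020) 909--924.

\bibitem{Waarde}
H.~J. van Waarde, M.~K. Camlibel, M.~Mesbahi, From noisy data to feedback
controllers: Non-conservative design via a matrix S-lemma, arXiv:2006.00870
(2020).

\bibitem{Tradeoffs}
A.~Bisoffi, C.~De Persis, P.~Tesi, Trade-offs in learning controllers from
noisy data, Systems \& Control Letters 154 (2021) 104985.

\bibitem{Invariance}
A.~Bisoffi, C.~De Persis, P.~Tesi, Controller design for robust invariance
from noisy data, arXiv:2007.13181 (2020).

\bibitem{Wang}
C.~Wang, D.~Angeli, Data-driven synthesis of robust positively invariant sets
from noisy data, arXiv:2603.22460 (2026).

\bibitem{Ning}
Z.~Ning, Data-driven synthesis of robust positively invariant sets: From state
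feedback to output feedback, arXiv:2608.23412 (2026).

\bibitem{Zhong}
B.~Zhong, M.~Zamani, M.~Caccamo, Synthesizing safety controllers for uncertain
linear systems: A direct data-driven approach, arXiv:2206.00354 (2022).

\bibitem{Seto}
D.~Seto, L.~Sha, An engineering method for safety region development,
Technical report, Software Engineering Institute, Carnegie Mellon University
(1999).

\bibitem{Measurement}
A.~Bisoffi, L.~Li, C.~De Persis, N.~Monshizadeh, Controller synthesis for
input-state data with measurement errors, arXiv:2402.04157 (2024).

\bibitem{Boyd}
S.~Boyd, L.~Vandenberghe, Convex Optimization, Cambridge University Press,
2004.
\end{thebibliography}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent{\bf Proof of Theorem~\ref{thm:main}}:
Fix $x\in\mathcal S$ and $d\in\Delta(\gamma)$. Put $P:=Q^{-1}$, $u:=ZPx$,
$y:=Ax+Bu$, and
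\[
v:=\kappa^{-1}Py,\qquad \xi:=[\,v;\ A^\top v;\ B^\top v;\ A^\top v-Px\,].
\]

First, we evaluate~\eqref{c2} at $\xi$. By~\eqref{eq:sys},
$N_p^\top\xi=[\,v;\ d(p-1)^\top v\,]$. The $p$-th term of the sum therefore
equals $\epsilon_p\big(\gamma\|v\|^2-(d(p-1)^\top v)^2\big)$, which is
nonnegative by the Cauchy--Schwarz inequality. Hence
\begin{align*}
0\leq\xi^\top M\xi
&=\kappa\|v\|_Q^2+\big(\|A^\top v-Px\|_Q^2-\|A^\top v\|_Q^2\big)
  -2v^\top BZPx\\
&=\kappa\|v\|_Q^2+\|x\|_P^2-2v^\top(Ax+Bu)\\
&=\|x\|_P^2-\kappa^{-1}\|y\|_P^2,
\end{align*}
and so $\|y\|_P\leq\sqrt\kappa$.

Next, we have $\|d\|_P\leq1-\sqrt\kappa$. This is clear if $\gamma=0$.
Otherwise $\kappa<1$ and $c>0$, and~\eqref{c1} gives
$\|d\|_P^2\leq\|d\|^2/c\leq(1-\sqrt\kappa)^2$. Therefore
$\|y+d\|_P\leq\|y\|_P+\|d\|_P\leq1$, that is, $y+d\in\mathcal S$.

Finally, we use~\eqref{c3}, and we evaluate~\eqref{c4} at $[1;-Px]$:
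\begin{align*}
0&\leq\|x-Qa_i^\top\|_P^2=\|x\|_P^2-2a_ix+a_iQa_i^\top\leq2-2a_ix,\\
0&\leq1-2b_ju+\|x\|_P^2\leq2-2b_ju.
\end{align*}
Thus $x\in S$ and $u\in U$. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Proposition~\ref{prop:end}}:
Take a feasible point, let $\lambda$ be the smallest eigenvalue of $Q$, and
choose $0<t<\min\{1,\gamma/\lambda\}$. Multiply $Q$, $Z$, and all $\epsilon_p$
by $t$. Since $c=0$ and $0<t<1$, constraints~\eqref{c1}--\eqref{c3} still
hold. The new matrix in~\eqref{c4} is $t$ times the old one plus
$\operatorname{diag}(1-t,\mathbf 0)$, so~\eqref{c4} holds as well. Let $d$ be
an eigenvector of $Q$ for $\lambda$ with $\|d\|^2=\gamma$. Under any linear
controller, this disturbance moves $x=0$ to $d$. Since
$d^\top(tQ)^{-1}d=\gamma/(t\lambda)>1$, the state leaves the ellipsoid of the
scaled point. \hfill$\blacksquare$

\end{document}
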